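# Normalization as a Treewidth Constraint: Graph Weighted Models with Algebraic or Nonnegative Weights on Rooted DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph weighted models (GWMs) extend weighted automata to graphs. They have been proposed as a class of probability distributions whose likelihood is hard to compute. We determine which of them can be normalized on directed acyclic graphs with one root, when the weights are algebraic (of either sign) or nonnegative. Such a model is normalizable if and only if its support has bounded treewidth. The distribution is then computed by a weighted tree automaton, and for a fixed model the likelihood takes a linear number of operations. The result follows from a gap theorem valid over every field: on rooted DAGs, a support of unbounded treewidth has superexponential growth. We also characterize the polarized families on which the distributions of nonnegative GWMs are dense.

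## 1 Introduction

A Graph Weighted Model [1] attaches a tensor to each symbol of an alphabet and evaluates a graph by contracting these tensors along its edges. Bailly and Rabusseau [3] use such models as probability distributions over graphs. They recall that these distributions are dense on *polarized, covering-free* families, and they design an estimator that avoids the likelihood, since evaluating a GWM is intractable in general. This leaves a prior question open: *which GWMs define a distribution at all?*

For strings and trees, scaling down the weights always makes the total mass finite. For graphs it need not, because the number of graphs grows factorially. Vasiljeva, Gilroy and Lopez [13] exhibited languages of DAG automata [6] that no choice of positive weights turns into a distribution. They noted that planar variants escape the problem, and suggested that it is otherwise pervasive. To our knowledge no criterion was known, even for positive weights. With negative weights one could hope that cancellations remove most graphs while keeping some of arbitrarily large treewidth.

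We settle the question for rooted DAGs of bounded degree. This family is polarized and covering-free, and it contains strings, trees, pictures, and strings with arbitrary links between positions. Our results are the following.

- A GWM with algebraic or nonnegative weights is normalizable on rooted DAGs if and only if its support has bounded treewidth. In that case every graph of the support is a sequence of bounded width with trees attached, and the model is a weighted tree automaton on a suitable encoding. In particular, a DAG automaton on rooted DAGs can be made probabilistic with full support exactly when its language has bounded treewidth.
- The distributions of nonnegative GWMs are dense on a polarized family if and only if each graph has at most exponentially many $k$-fold coverings in the family.

The first result is the main one. It shows that the models it covers cannot combine normalization with unbounded treewidth, which is what makes evaluation hard. The width admits no primitive recursive bound in the size of the model, and our proof does not provide a bound.

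The proof uses three known ideas: an uncertainty inequality on finite groups [11], the vanishing of antisymmetrizers on tensor networks (see [8]), and the replacement of subgraphs with small boundary (as in [5]). Exchanging the endpoints of edges is also a standard tool for DAG automata [4]. The new step is an argument across $d+1$ length scales, where $d$ is the number of states.

Section 2 gives the definitions and the density criterion. Section 3 proves the main result and draws its consequences.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $|G|$ for the number of vertices of $G$. Graphs are connected and are counted up to isomorphism. A family is *small* if, for some $c$, it has at most $c^n$ graphs with $n$ vertices for every $n$. The *support* of a function $f$ in a family $\mathcal S$ is $\{G\in\mathcal S: f(G)\ne0\}$. Unnamed constants may depend on the model.

## 2 Graph Weighted Models

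Let $O$ be a finite ranked alphabet. The symbol $o$ has arity $n_o\le r$. A vertex labeled $o$ has $n_o$ numbered ports, and the edges of a graph form a perfect matching of all its ports. Isomorphisms preserve labels and port numbers.

### 2.1 Definitions

**Definition 1.** *A GWM with $d$ states over a field $\mathbb K$ is a family of tensors $\mathcal A_o\in(\mathbb K^d)^{\otimes n_o}$. Its value on $G=(V,E,\ell)$ is*

$$f(G)=\sum_{x:E\to[d]}\ \prod_{v\in V}(\mathcal A_{\ell(v)})_{x(e_{v,1}),\dots,x(e_{v,n_{\ell(v)}})},$$

*where $e_{v,i}$ is the edge at port $i$ of $v$. The entries of the tensors are its* weights.

Direct sums of models add their values, and Kronecker products multiply them.

A family is *polarized* if the ports of each symbol are divided into inputs and outputs, and every edge joins an output (its *tail*) to an input (its *head*). A *root* is a vertex without inputs, and a *sink* is a vertex without outputs.

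**Definition 2.** *A* rooted DAG *is a polarized graph with no directed cycle and exactly one root. The family of rooted DAGs is denoted by $\mathcal D$. A* DAG automaton *is a real GWM with weights in $\{0,1\}$, and its* language *is its support in $\mathcal D$.*

Every vertex of a rooted DAG is reachable from the root, so connectivity follows from the other conditions. The family $\mathcal D$ is the language of a one-state automaton.

**Definition 3.** *A* cut *of a DAG is the set of edges leaving a vertex set that is closed under predecessors. The* core *of a rooted DAG is obtained by repeatedly deleting a non-root vertex that has only one remaining edge. The* width *of a rooted DAG is the largest size of a cut of its core.*

The last edge of a deleted vertex is always its only input. Hence a rooted DAG consists of its core together with out-trees attached at some output ports.

### 2.2 Normalization, Growth and Density

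**Definition 4.** *A real GWM $f$ is* normalizable *on $\mathcal S$ if $\sum_{G\in\mathcal S}|f(G)|\,z^{|G|}<\infty$ for some $z>0$.*

The factor $z^{|G|}$ amounts to multiplying every tensor by $z$. Any GWM that is proportional to a distribution on $\mathcal S$ is normalizable on $\mathcal S$.

**Example 1.** Take a directed path consisting of a root, $k$ vertices with one extra output, $k$ vertices with one extra input, and a sink. The extra ports can be matched in $k!$ ways, so a model that gives weight $z>0$ to every vertex is not normalizable. The nested matching gives a ladder, which has treewidth $2$ and width $k+1$. Theorem 1 below implies that no normalizable model on $\mathcal D$ with algebraic or nonnegative weights is nonzero on infinitely many of these ladders.

**Lemma 1.** *Suppose that the weights of $f$ are all algebraic or all nonnegative. Then $f$ is normalizable on $\mathcal S$ if and only if its support in $\mathcal S$ is small.*

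*Proof.* It suffices to find $C$ such that $C^{-n}\le|f(G)|\le C^n$ whenever $f(G)\ne0$ and $|G|=n$. The upper bound is immediate.

For nonnegative weights, a nonzero value is at least the $n$th power of the least positive weight. For algebraic weights, let $q$ be a common denominator. Then $q^nf(G)$ is an algebraic integer in a fixed number field, and all its conjugates are at most exponential in $n$. Its norm is a nonzero integer, which gives the lower bound. □

Growth also governs density. A *covering map* $H\to G$ is a label-preserving map of vertices that sends edges to edges with the same port numbers. All its fibers have the same size $k$, and it is determined by the image of one vertex. A family is *covering-free* if it contains no $k$-fold covering of one of its members with $k\ge 2$. The family $\mathcal D$ is covering-free because a $k$-fold covering of a rooted DAG has $k$ roots.

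**Proposition 1.** *Let $\mathcal S$ be polarized. The distributions on $\mathcal S$ that are proportional to GWMs with nonnegative weights are $\ell_1$-dense if and only if every $G\in\mathcal S$ has at most $c_G^k$ $k$-fold coverings in $\mathcal S$, for some constant $c_G$.*

*Proof.* Density provides, for each $G$, a summable nonnegative model with $f(G)>0$. Some assignment of states to the edges of $G$ has weight $a>0$. It lifts to an assignment of weight $a^k$ on each $k$-fold covering. Summability therefore allows only $O(a^{-k})$ such coverings.

Conversely, it suffices to approximate a distribution $P$ of finite support. For $G$ in that support we use the construction of [1]. The states are the edges of $G$, and $\mathcal A_o$ is the sum, over the vertices $v$ labeled $o$, of the basis tensor indexed by the edges at $v$. By polarization, the value on $H$ is the number of covering maps $H\to G$, which is at most $|G|$.

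Multiply the tensors by $z^{1/|G|}$ and take the direct sum of $\lfloor P(G)/(z\,|\mathrm{Aut}\,G|)\rfloor$ copies. As $z\to0$, the value on $G$ tends to $P(G)$. The total value on the rest of $\mathcal S$ is at most $|G|\sum_{k\ge2}c_G^kz^{k-1}$, which tends to $0$. Sum these models over $G$ and normalize. □

The covering-free case is the density result of [1, 3]. Proposition 1 also applies to planar polarized graphs, which are not covering-free in general.

## 3 Distributions over Rooted DAGs

GWM distributions are thus dense on $\mathcal D$. We now show that each one with algebraic or nonnegative weights is nevertheless very constrained.

**Theorem 1.** *Let $f$ be a real GWM whose weights are all algebraic or all nonnegative. Let $\mathcal L$ be the language of a DAG automaton, for instance $\mathcal L=\mathcal D$. The following are equivalent:*

1. *$f$ is normalizable on $\mathcal L$;*
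2. *the support of $f$ in $\mathcal L$ has bounded treewidth;*
3. *the support of $f$ in $\mathcal L$ has bounded width.*

The support of $f$ in $\mathcal L$ is the support in $\mathcal D$ of the product of $f$ with the automaton. By Lemma 1, Theorem 1 therefore follows from the next statement, which makes no assumption on the weights.

**Theorem 2.** *Let $f$ be a GWM over any field, and let $S$ be its support in $\mathcal D$. The following are equivalent:*

1. *$S$ is small;*
2. *$S$ has bounded treewidth;*
3. *$S$ has bounded width.*

Two implications are easy. If the width is at most $w$, any topological order of the core shows that its pathwidth is at most $w$. Attaching trees keeps the treewidth at most $\max(w,1)$. Hence 3 implies 2.

A proper minor-closed class contains at most $n!\,c^n$ simple graphs on the vertex set $[n]$, for some $c$ [12]. Since degrees are bounded, each of these underlies at most exponentially many graphs on $O$. A rooted DAG has no nontrivial automorphism, so dividing by $n!$ shows that 2 implies 1.

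Sections 3.1 to 3.4 prove that 1 implies 3. We consider a smallest graph of the support with a large cut, and lay it out in topological order. Smallness of the support forces most edges to be short, and minimality forces most positions to be crossed by many edges. Together these facts produce nested edges at $d+1$ different scales, more often than $d$ states allow.

### 3.1 Rewiring

Let $C_1,\dots,C_q$ be disjoint nonempty sets of edges of a graph $G$, with $m$ edges in total. Each of these edges has a designated tail and head. A *rewiring* permutes the heads within each $C_i$. The rewirings form a group $\Gamma$ of order $\prod_i|C_i|!$.

**Lemma 2.** *Suppose that $f(G)\neq0$ and $|G|=n$.*

*(i) If $q=1$ and $m=d+1$, some rewiring other than the identity has nonzero value.*

*(ii) If $G$ remains connected when the $m$ edges are deleted, the rewirings with nonzero value include at least $\frac1n\left(\frac{m}{eqd^2}\right)^m$ non-isomorphic graphs.*

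*Proof.* Cutting the $m$ edges leaves a tensor, which we view as an operator $\mathbf M$ on $(\mathbb K^d)^{\otimes m}$. The value of the rewiring $\pi$ is $F(\pi)=\mathrm{tr}(\mathbf M\,\mathbf\Pi_\pi)$, where $\mathbf\Pi_\pi$ permutes the factors.

(i) On $(\mathbb K^d)^{\otimes(d+1)}$ we have $\sum_\pi\mathrm{sgn}(\pi)\mathbf\Pi_\pi=0$, since every basis tensor has a repeated index. Thus $\sum_\pi\mathrm{sgn}(\pi)F(\pi)=0$, while $F(\mathrm{id})\ne0$.

(ii) The translates of $F$ all have the form $\pi\mapsto\mathrm{tr}(\mathbf M'\mathbf\Pi_\pi)$, so they span a space of dimension at most $d^{2m}$. Their supports cover $\Gamma$, and hence so do the supports of a basis chosen among them. Therefore

$$|\mathrm{supp}\,F|\ \ge\ \frac{|\Gamma|}{d^{2m}}\ \ge\ \Big(\frac{m}{eqd^2}\Big)^m .$$

The last step uses $k!\ge(k/e)^k$ and the convexity of $k\log k$.

Finally, an isomorphism from a rewired graph to a fixed graph is determined by the image of one vertex, by following the edges that were not rewired. This isomorphism in turn determines the rewiring. So each isomorphism class arises at most $n$ times. □

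We will use (ii) in the following form.

> $(*)$ Suppose that the support of $f$ in $\mathcal S$ is small. For every $\delta>0$ there is $\gamma>0$ such that, in the setting of (ii), if all the rewirings belong to $\mathcal S$ and $q\le\gamma n$, then $m\le\delta n$.

Indeed, if $m>\delta n$ there would be at least $\frac1n(\delta/(e\gamma d^2))^{\delta n}$ graphs of size $n$ in the support. For small $\gamma$ this exceeds any given $c^n$.

### 3.2 Smallest Graphs with a Large Cut

**Lemma 3.** *To prove that 1 implies 3, we may assume that every non-root symbol has arity at least $2$.*

*Proof.* An out-tree with one unmatched input evaluates to a vector of $\mathbb K^d$. Choose finitely many such trees whose vectors span all the others.

A symbol of the new alphabet is a symbol of $O$ with some outputs plugged by chosen trees. We keep it if it is a root symbol or has at least two remaining ports. Its tensor is the corresponding contraction. Call the new model $f'$.

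Expanding the new symbols maps rooted DAGs to rooted DAGs, preserves values, and multiplies sizes by at most a constant. It is injective, because taking the core undoes it. Thus the support of $f'$ is small if that of $f$ is.

Suppose $f(G)\ne0$. By multilinearity, the trees attached to the core of $G$ can be replaced by chosen trees while keeping the value nonzero. So the core of $G$ underlies a graph in the support of $f'$, and a bound on the cuts for $f'$ bounds the width for $f$. □

From now on we make this assumption, so that every rooted DAG is its own core. We suppose that $S$ is small and has unbounded width, and derive a contradiction.

For each $k$, let $n=n(k)$ be the least size of a graph of $S$ having a cut of size at least $k$. Since $n\ge k/r$, it tends to infinity with $k$. Fix such a graph, and let $U$ be the vertex set that defines the cut. Number the vertices $1,\dots,n$ in a topological order in which $U$ is an initial segment.

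Keep the vertices and their labels, and forget the edges. Let $\mathcal F_k$ be the set of all perfect matchings of outputs to inputs of later vertices that have nonzero value. It is nonempty, and its elements are rooted DAGs. In each of them, the number of edges leaving $U$ is the number of outputs in $U$ minus the number of inputs in $U$. Hence *every element of $\mathcal F_k$ is a smallest graph of $S$ with a cut of size at least $k$.*

A vertex set is *convex* if no directed path leaves it and then returns to it. Its *boundary* is the set of edges with exactly one endpoint in it.

**Lemma 4.** *For every $w$ there is a number $g(w)$, independent of $k$, with the following property. Let $G\in\mathcal F_k$, and let $X$ be a convex set that does not contain the root and is either contained in $U$ or disjoint from $U$. If the boundary of $X$ has at most $w$ edges, then $|X|\le g(w)$.*

*Proof.* Call a *fragment* a nonempty acyclic polarized graph without a root, not necessarily connected, with numbered unmatched inputs and outputs. A fragment with $a$ unmatched inputs and $b$ unmatched outputs evaluates to a tensor in $(\mathbb K^d)^{\otimes(a+b)}$. For each $a,b$ with $a+b\le w$, choose finitely many fragments whose tensors span those of all such fragments. Let $g(w)$ be the largest size of a chosen fragment.

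The value $f(G)$ is linear in the tensor of $X$. So $X$ can be replaced by a chosen fragment while keeping the value nonzero. The new graph is acyclic because $X$ is convex, and it has one root. Putting the new vertices on the same side of $U$ as $X$ gives a cut of the same size. Minimality of $G$ now gives $|X|\le g(w)$. □

### 3.3 The Lengths of Edges

The *length* of an edge from vertex $i$ to vertex $j$ is $j-i$. The edge *crosses* $t$ if $i\le t<j$. If we permute the heads of edges that cross the same $t$, all of them still go forward and cross $t$.

**Lemma 5.** *For every $\varepsilon>0$ there is $L$ such that, for all large $k$, every $G\in\mathcal F_k$ has at most $\varepsilon n$ edges of length at least $L$.*

*Proof.* Put $g=g(2)$ and $\delta=\varepsilon/(10(g+1))$. Take $\gamma$ from $(*)$ with $\mathcal S=\mathcal D$, put $L=\lceil1/\gamma\rceil$, and assume $n\ge L$.

*Sinks.* Every sink has at least two inputs. Select one incoming edge at each sink. Deleting these edges leaves $G$ connected, and permuting their heads leaves it acyclic. By $(*)$ with $q=1$, there are at most $\delta n$ sinks.

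*Blocks.* Call an edge *long* if its length is at least $L$, and let $m$ be the number of long edges. Deleting them leaves $b$ connected components, which we call *blocks*. Some $b-1$ long edges reconnect the blocks. Each of the others crosses a multiple of $L$, and we group them according to such a multiple. There are at most $n/L\le\gamma n$ groups, so $(*)$ gives

$$m-b+1\le\delta n.\tag{1}$$

The first vertex of a block is either the root or the head of a long edge. Its last vertex is either a sink or the tail of a long edge. By (1) and the bound on sinks, at most $\delta n$ blocks contain two or more heads of long edges, and at most $2\delta n$ blocks contain two or more tails of long edges.

Call a block *plain* if it contains no root, no sink, exactly one head of a long edge and exactly one tail of a long edge. The number $p$ of plain blocks satisfies

$$p\ \ge\ b-1-4\delta n\ \ge\ m-5\delta n.\tag{2}$$

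*Chains.* A plain block is entered at its first vertex and left at its last. The long edges therefore link the plain blocks into chains, and the blocks of a chain occupy disjoint, increasing ranges of positions. Each maximal chain ends with a long edge whose head is in a block that is not plain. By (2) there are $m-p\le5\delta n$ such edges, and hence at most $5\delta n$ maximal chains.

Since $U$ is an initial segment, it splits at most one block of a chain. A chain of $2g+2$ blocks would therefore contain $g+1$ consecutive blocks on the same side of $U$. Their union would be convex with two boundary edges, contrary to Lemma 4. So $p\le5\delta n(2g+1)$, and (2) gives $m\le5\delta n(2g+2)=\varepsilon n$. □

Given $G\in\mathcal F_k$ and $t\in[n]$, list the edges crossing $t$ as $e_1,e_2,\dots$ by decreasing position of their tails, breaking ties by port number. Let $t+h_i$ be the position of the head of $e_i$.

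**Lemma 6.** *For every $w$ and $\varepsilon>0$ there is $H$ such that the following holds for all large $k$ and every $G\in\mathcal F_k$. For all but $\varepsilon n$ values of $t$, the edges $e_1,\dots,e_w$ exist and $h_1,\dots,h_w\le H$.*

*Proof.* Put $g=g(2w)$ and $M=\lceil4(g+1)/\varepsilon\rceil$. By Lemma 5, choose $L$ such that at most $\varepsilon n/(16M)$ edges have length at least $L$, and call these edges long. Say that $t$ is *thin* if fewer than $w$ edges of length less than $L$ cross it.

Split $[n]$ into intervals of $M$ consecutive integers and a remainder. Discard the remainder, the interval split by $U$ if there is one, and all intervals that contain an endpoint of a long edge. This discards at most $2M+\varepsilon n/8$ positions, which is at most $\varepsilon n/4$ for large $k$.

Suppose that $t<t'$ are thin and lie in the same remaining interval. The set $\{t+1,\dots,t'\}$ is convex. None of its boundary edges is long, and each of them crosses $t$ or $t'$. Lemma 4 gives $t'-t\le g$. So each remaining interval has at most $g+1$ thin positions. In total, at most $\varepsilon n/4+(g+1)n/M\le\varepsilon n/2$ positions are thin.

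If $t$ is not thin, then $e_1,\dots,e_w$ exist and their tails lie in $(t-L,t]$. Apply Lemma 5 again to choose $H$ such that at most $\varepsilon n/(2L)$ edges have length at least $H$. Each such edge has its tail in $(t-L,t]$ for at most $L$ values of $t$. Excluding these further $\varepsilon n/2$ values proves the lemma. □

### 3.4 Nested Edges

*End of the proof of Theorem 2.* Put $\varepsilon=1/(4d+4)$ and $w_0=1$. For $j=0,\dots,d$, let $H_j$ be the integer given by Lemma 6 for $w_j$ and $\varepsilon$, and put

$$w_{j+1}=w_j+\lceil rH_j/\varepsilon\rceil .$$

These numbers do not depend on $k$. Fix $k$ large enough for all $d+1$ applications of the lemma.

Choose independently and uniformly a graph $G\in\mathcal F_k$, a position $t\in[n]$, and indices $i_j\in(w_{j-1},w_j]$ for $j\in[d]$. Put $i_0=1$. Say that the outcome is *nested* if the edges $e_{i_0},\dots,e_{i_d}$ exist and

$$h_{i_0}<h_{i_1}<\dots<h_{i_d}.$$

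*The outcome is nested with probability greater than $1/2$.* By Lemma 6, with probability at least $1-(d+1)\varepsilon$, every $e_{i_j}$ exists and satisfies $h_{i_j}\le H_j$. For any $G$ and $t$, at most $rH_{j-1}$ edges have their head in $(t,t+H_{j-1}]$. Since $i_j$ is uniform among at least $rH_{j-1}/\varepsilon$ indices, the probability that $e_{i_j}$ exists and satisfies $h_{i_j}\le H_{j-1}$ is at most $\varepsilon$. Hence the outcome is nested with probability at least $1-(2d+1)\varepsilon>1/2$.

*The outcome is nested with probability at most $1/2$.* Fix $t$ and the indices, and let $G$ be nested. By Lemma 2(i), some nontrivial permutation of the heads of $e_{i_0},\dots,e_{i_d}$ gives a graph $G'$ of nonzero value. These edges all cross $t$, so $G'\in\mathcal F_k$.

The set of output ports whose edges cross $t$ is the same in $G'$ as in $G$. The indices therefore select the same $d+1$ tails in both graphs. The corresponding heads lie at distinct positions, so $G'$ is not nested, and $G$ is recovered from $G'$ by sorting these heads. Thus $G\mapsto G'$ injects the nested graphs of $\mathcal F_k$ into the others.

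This contradiction proves Theorem 2, and with it Theorem 1. □

### 3.5 Consequences and Limits

The first consequence makes the obstruction of [13] exact. It is immediate from Theorem 1.

**Corollary 1.** *The nonzero weights of a DAG automaton can be replaced by positive reals with finite total mass on its language if and only if the language has bounded treewidth. If the treewidth is unbounded, no GWM with algebraic or nonnegative weights is both summable and nowhere zero on the language.*

Numbering the ports changes the number of graphs by at most an exponential factor. The criterion therefore also applies to automata on rooted DAGs of bounded degree with unordered ports.

**Corollary 2.** *Let $f$ have algebraic or nonnegative weights and be normalizable on $\mathcal D$, and let $w$ bound the width of its support. Then $f(G)$ can be computed in $O(d^{w+r}|G|)$ arithmetic operations. Moreover, the support has an injective encoding by trees such that some weighted tree automaton takes the value $f(G)$ on the code of $G$ and vanishes on all other trees.*

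*Proof.* Evaluate the attached trees first. Then process the core in topological order, keeping the list of core edges that leave the processed part and a tensor indexed by their states. If the list ever has more than $w$ entries, then $f(G)=0$. This proves the first claim.

For the encoding, always process the available vertex that consumes the earliest entry of the list, and append its core outputs to the list. Record the vertex as a letter giving its symbol, the list positions of its inputs, and the set of its outputs that lie in the core. The code is the path formed by these letters, with the attached trees as additional children. Lists of length at most $w$ require only finitely many letters.

The evaluation above is then a weighted tree automaton with state space $\mathbb R^d\oplus\bigoplus_{j\le w}(\mathbb R^d)^{\otimes j}$. It remains to see that the codes form a regular tree language. A finite automaton checks that a code is well formed. A nondeterministic one detects a violation of the ordering rule. It guesses a step and a set of list entries, one of which precedes all the entries consumed at that step. It then checks that this set is exactly the input of a later vertex. We multiply the weighted automaton by the indicator function of the regular language of codes. □

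Such distributions are therefore rational stochastic tree languages, which is the setting of the spectral method of [2]. No condition on the size of the alphabet is needed for this representation.

Dropping acyclicity makes the restriction stronger. Let $\mathcal R$ be the family of all graphs, or of all polarized graphs, in which exactly one vertex carries a symbol from a distinguished set. Call this vertex the base. The *cycle rank* of a graph is $\beta=|E|-|V|+1$.

**Proposition 2.** *A GWM with algebraic or nonnegative weights is normalizable on $\mathcal R$ if and only if its support in $\mathcal R$ has bounded cycle rank.*

*Proof.* Bounded cycle rank implies bounded treewidth, which implies smallness by the count given after Theorem 2.

Conversely, suppose that the support is small and has unbounded cycle rank. Take a smallest graph $G$ in it with $\beta\ge k$. Consider a vertex set that avoids the base, induces a tree, and has at most two boundary edges. As in Lemma 4, it can be replaced by one of finitely many trees with the same port types, keeping the value nonzero. This preserves connectivity and $\beta$, so such sets have bounded size.

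After pruning leaves other than the base, $G$ consists of $O(\beta)$ vertices joined by $O(\beta)$ paths. The interior of each path together with its attached trees is a set of the above kind, and so is every other attached tree. Hence $|G|=O(\beta)$. But $(*)$, applied with $q=1$ to the $\beta$ edges outside a spanning tree, gives $\beta=o(|G|)$ as $k\to\infty$. This is a contradiction. □

On DAGs, the width in Theorem 1 can be enormous. To see this we use the known link between DAG automata and Petri nets (see [6]).

**Proposition 3.** *For DAG automata of arity at most $3$, no primitive recursive algorithm decides normalizability. Nor does any primitive recursive function of the size of the automaton bound the width of the normalizable ones.*

*Proof.* Consider a finite control with nonnegative counters, in which each transition changes at most one counter, by $\pm1$. We use two known facts. Reachability of a final control state, starting and ending with zero counters, has no primitive recursive algorithm [7, 9]. There are also systems with finitely many reachable configurations whose counters reach values with no primitive recursive bound in the size of the system [10].

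Take one GWM state for each control state and each counter. A transition becomes a symbol with a control input and a control output. It has an extra output if it increments a counter, and an extra input if it decrements one. Its tensor has a single nonzero weight, equal to $1$, at the corresponding states. Add a root for the initial control state and a sink for the final one.

The graphs of the language are exactly the accepting runs, with each increment matched to a later decrement of the same counter. The width of such a graph is within $1$ of the largest total counter value in the run.

For the first claim, add a counter that can be incremented and decremented freely in the final state. The language is then empty or has unbounded width. By Theorem 1, the model is normalizable exactly when the final configuration is unreachable.

For the second claim, take a system from [10] and let it move at any time to a final state in which it can only decrement its counters. The width is finite, so the model is normalizable, and the width is at least the largest reachable counter value. □

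Theorem 1 does not extend to geometrically constrained families. Rooted DAGs that exclude a fixed minor form a small family by [12], so every GWM is normalizable on them. This covers pictures, and agrees with the observation on planar automata in [13].

## 4 Conclusion

On rooted DAGs, normalization forces a GWM with algebraic or nonnegative weights to be a weighted tree automaton on graphs of bounded width. To obtain distributions of unbounded treewidth from such models, one must constrain the wiring by more than a DAG automaton, or normalize separately for each size.

Two questions remain open. Theorem 2 holds for all weights, but we do not know whether Theorem 1 holds for signed transcendental weights, where the lower bound of Lemma 1 is not available. We also do not know whether normalizability is decidable for signed rational weights.

## References

[1] R. Bailly, F. Denis, and G. Rabusseau. Recognizable series on hypergraphs. arXiv:1404.7533, 2014.

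[2] R. Bailly, A. Habrard, and F. Denis. A spectral approach for probabilistic grammatical inference on trees. In *ALT*, 2010.

[3] R. Bailly and G. Rabusseau. Graph learning as a tensor factorization problem. 2016.

[4] J. Blum and F. Drewes. Language theoretic properties of regular DAG languages. *Information and Computation*, 265, 2019.

[5] H. L. Bodlaender, F. V. Fomin, D. Lokshtanov, E. Penninkx, S. Saurabh, and D. M. Thilikos. (Meta) kernelization. *Journal of the ACM*, 63(5), 2016.

[6] D. Chiang, F. Drewes, D. Gildea, A. Lopez, and G. Satta. Weighted DAG automata for semantic graphs. *Computational Linguistics*, 44(1), 2018.

[7] W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. In *FOCS*, 2021.

[8] J. Draisma, D. Gijswijt, L. Lovász, G. Regts, and A. Schrijver. Characterizing partition functions of the vertex model. *Journal of Algebra*, 350, 2012.

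[9] J. Leroux. The reachability problem for Petri nets is not primitive recursive. In *FOCS*, 2021.

[10] E. W. Mayr and A. R. Meyer. The complexity of the finite containment problem for Petri nets. *Journal of the ACM*, 28(3), 1981.

[11] R. Meshulam. An uncertainty inequality for groups of order $pq$. *European Journal of Combinatorics*, 13, 1992.

[12] S. Norine, P. Seymour, R. Thomas, and P. Wollan. Proper minor-closed families are small. *Journal of Combinatorial Theory, Series B*, 96(5), 2006.

[13] I. Vasiljeva, S. Gilroy, and A. Lopez. The problem with probabilistic DAG automata for semantic graphs. In *NAACL*, 2019. arXiv:1810.12266.
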